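# Tied and Untied Heads in Diagonalized Attention: Localization and Prediction without Score Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Diagonalized attention scores each row of a $p\times d$ covariate by a quadratic form. Its known guarantees assume that every signal class has the largest expected score under some head. The accompanying constructions use tied heads, whose query and key matrices agree. We ask what tying costs when this assumption fails, and answer the question for signal classes with proportional covariances. Tied attention needs at least $p^{c}$ heads to localize the active rows. It can nevertheless predict without localizing: with value vectors of polynomial size, $\Theta(1+(\log p)^2/d)$ tied heads are necessary and sufficient. One negative eigenvalue per head removes all dependence on $p$ and $d$. Up to the information-theoretic threshold, $\Theta(\log(1/\eta))$ untied heads cover the active rows with probability $1-\eta$, and $O(1/\varepsilon)$ give excess risk $\varepsilon$. For two signal classes and any fixed number $R\ge2$ of unrestricted heads, the optimal excess risk vanishes when $\log p\ll\sqrt d$ and does not vanish when $\log p\gg\sqrt d$.

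## 1 Introduction

In individualized regression, the response depends on a few rows of a matrix covariate, and their positions change between samples. Peng et al. (2026) introduced diagonalized attention for this problem. Each head assigns a quadratic score to every row and pools the rows by softmax. They show that $s$ heads localize $s$ active rows under *class-wise score separability*: each class must outscore every other class, in expectation, under its own head.

This condition excludes a basic situation. Suppose that the signal classes differ in intensity, as a strong and a mild sentiment word might. The expected score of the mild class then lies between those of the strong class and the background, for every head. Sorting the rows by length solves the problem, but it is unclear what attention can do.

Existing theory does not settle this. Single-location regression (Marion et al., 2025; Duranthon et al., 2025; Sagitova et al., 2026) has one relevant token. Amsel et al. (2024) separate low-rank from full-rank heads. Yu et al. (2025) prove worst-case parameter lower bounds when there are fewer heads than features to retrieve, and Yu et al. (2026) do so for one head retrieving a token of non-maximal score. Demeter et al. (2020) observed that softmax disfavors points inside a convex hull. None of these works determines how many full-rank heads overcome that obstruction on random data.

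A separate line of work ties the query and key matrices to save parameters (Kitaev et al., 2020; Kayyam et al., 2026). Tying forces the score matrix to be symmetric and positive semidefinite; Sidharth S S (2026) discusses both restrictions. Diagonalized attention cannot see the antisymmetric part, so it isolates the second restriction. This restriction looks harmless, since every separating matrix constructed by Peng et al. is positive semidefinite.

We show that it changes the number of heads required, as summarized below. The number of classes is fixed, $d$ is large, and $d\le p\le e^{cd}$.

| Heads | Covering the active rows with probability $1-\eta$ | Excess risk at most $\varepsilon$ |
|---|---|---|
| Tied | at least $p^{c}$ | $\Theta_\varepsilon(1+(\log p)^2/d)$, with values polynomial in $p$ |
| Untied | $\Theta(\log(1/\eta))$ | $O(1/\varepsilon)$, with bounded values |

At $p=e^{cd}$, tied attention thus needs exponentially many heads to localize and order $d$ heads to predict. A constant number of untied heads does either. Our untied localization bound also holds for general Gaussian classes. It requires only that active rows be separated from inactive ones.

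The proofs use several classical ideas. The untied construction is a Gaussian form of random isolation (Valiant and Vazirani, 1986). The tied construction combines Richardson extrapolation with a determinantal differential operator of Cayley type; differences of softmax heads also appear in Ye et al. (2024). The lower bounds use Ehrhard's inequality, in the manner of Paouris and Valettas (2018), and the power-sum method of Turán (1984).

Sections 2 and 3 define the data and the heads. Section 4 states the results, and the supplementary material proves them.

**Notation.** We write $[n]=\{1,\dots,n\}$ and
$$L=\log p,\qquad H=\frac{L^2}{d},\qquad \Lambda(x)=\frac{x-1-\log x}{2}.$$
The Euclidean norm is $\|\cdot\|$, and the $L^q$ norm of a random variable is $\|\cdot\|_q$. Positive constants $c,C$ may change between lines. They depend only on $s,a_1,\dots,a_s$, and on the parameters $\alpha$ or $B$ where these appear.

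## 2 Individualized regression with nested signal classes

An observation consists of rows $x_1,\dots,x_p\in\mathbb R^d$, presented in uniformly random order, and a response
$$y=\sum_{k=1}^s\beta_k^\top x_k+\xi .$$
The noise $\xi$ is independent of the rows, centered, and of finite variance. The active set is $\mathcal S=[s]$, with $s<p$. Attention pooling ignores the order, so we index rows by class.

**Assumption 2.1 (Nested classes).** The numbers $s\ge2$ and $a_1>\dots>a_s>1$ are fixed, and $a_j=1$ for $j>s$. The rows are independent with $x_j\sim\mathcal N(0,a_jI_d)$, and $\|\beta_k\|=1$ for $k\le s$.

Covariances $a_j\Sigma$ with $\Sigma\succ0$ reduce to this case by whitening. The choice $(a_1,a_2)=(3,2)$ is the two-class simulation design of Peng et al. with the means set to zero.

## 3 Tied and untied diagonalized attention

A model with $R$ heads has symmetric matrices $W_r$ and value vectors $v_r$. Its attention weights and prediction are
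$$\kappa_j(W)=\frac{\exp(x_j^\top Wx_j)}{\sum_{\ell}\exp(x_\ell^\top Wx_\ell)},\qquad z=\sum_{r=1}^R\sum_{j=1}^p\kappa_j(W_r)\,v_r^\top x_j .$$
Temperatures are absorbed into $W_r$. A head is *tied* if $W_r\succeq0$, that is, if it can be realized with equal query and key matrices. An *untied* head has no such restriction.

A head *selects* the row with strictly largest score, if there is one. Following Peng et al., the estimated active set $\widehat{\mathcal S}$ consists of the selected rows. The excess risk and total value norm are
$$\mathcal E=\mathbb E\Big(z-\sum_{k\le s}\beta_k^\top x_k\Big)^2,\qquad V=\sum_r\|v_r\|.$$

Under Assumption 2.1, row $j$ has expected score $a_j\operatorname{tr}W$. Class-wise score separability therefore fails for each of the classes $2,\dots,s$, whether or not the heads are tied.

## 4 Localization and prediction without score separation

### 4.1 Multi-head localization by masking

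Subtracting $ee^\top$ from a score matrix penalizes every row that has a large projection on $e$. Different directions mask different random subsets of the active rows. This works under the following condition, which is more general than the nested model.

**Assumption 4.1 (Active–inactive separation).** The active rows are independent, with $x_k\sim\mathcal N(\mu_k,\Sigma_k)$ and $0\prec\Sigma_k\preceq K\Sigma_\ell$ for all $k,\ell\le s$, where $K\ge1$. There are a symmetric $W_0$, a level $m$ and a margin $\delta>0$ with the following property. With probability at least $1-\eta$, all inactive scores $x_j^\top W_0x_j$ are at most $m$, and all active scores lie in $[m+\delta,m+K\delta]$.

The inactive rows may be heterogeneous and dependent. The active classes may even coincide.

**Theorem 4.2 (Localization without class-wise gaps).** Under Assumption 4.1, for every $R<d/s$ there are vectors $e_1,\dots,e_R$ such that the heads $W_r=W_0-e_re_r^\top$ satisfy
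$$\mathbb P(\mathcal S\not\subseteq\widehat{\mathcal S})\le\eta+s\exp\Big(-\frac{R}{8Ks}\Big).$$

Assumption 2.1 is in force in all remaining theorems. In that model, masking succeeds up to the statistical limit and can also avoid false selections.

**Theorem 4.3 (Localization up to the threshold).** Let $p,d\to\infty$ with $L/d\to\alpha\in[0,\infty)$, and fix $R$.

1. If $\alpha<\Lambda(a_s)$, there are $R$ heads with $\limsup\mathbb P(\mathcal S\not\subseteq\widehat{\mathcal S})\le Ce^{-cR}$. There are also $R$ heads with $\limsup\mathbb P(\widehat{\mathcal S}\ne\mathcal S)\le CR^{-c}$.
2. If $\alpha>\Lambda(a_s)$, any procedure that returns at most $R$ rows includes row $s$ with probability tending to zero.

### 4.2 Lower bounds for localization

**Theorem 4.4 (Heads needed to select a weaker row).** Let $2\le k\le s$. For all $p$ and $d$:

1. any $R$ tied heads satisfy $\mathbb P(k\in\widehat{\mathcal S})\le CRp^{-c}$;
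2. any $R$ heads satisfy $\mathbb P(k\notin\widehat{\mathcal S})\ge C^{-R}-CRp^{-c}$.

Part 2 shows that the exponential rate in Theorem 4.3 is optimal up to the constant in the exponent. Part 1 shows that negative eigenvalues are essential to it. Both parts hold for all parameter values, so they apply to any fitted model evaluated on a new observation.

### 4.3 Prediction risk analysis

Averaging masked heads gives accurate prediction with bounded values.

**Theorem 4.5 (Prediction by untied heads).** Let $p,d\to\infty$ with $L/d\to\alpha<\Lambda(a_s)$. For every fixed $R$ there are $R$ heads, each with one negative eigenvalue, such that $V\le C$ and $\limsup\mathcal E\le C/R$.

Tied heads give the weaker rows almost no weight. Their small contributions can still be recovered by cancellation between heads.

**Theorem 4.6 (Prediction by tied heads).** There are constants $B_0,c,C$ with the following property. For $\varepsilon\in(0,1)$, $d\ge d_0(\varepsilon)$ and $d\le p\le e^{cd}$, some tied model satisfies
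$$\mathcal E\le\varepsilon,\qquad V\le p^{B_0},\qquad R\le\frac C\varepsilon\Big(H+\log\frac2\varepsilon\Big).$$
If also $s=2$ and $H\le1$, two tied heads achieve $\mathcal E\le CH$.

In the two-head construction, both heads select row 1 with high probability. A model can therefore predict almost perfectly while its estimated active set omits a row on which the prediction depends.

The next theorem gives the converse. Let $\mathcal E_0=a_2+\dots+a_s$, the excess risk of the predictor $\beta_1^\top x_1$.

**Theorem 4.7 (Risk lower bounds).**

1. Any number of tied heads satisfy $\mathcal E\ge\mathcal E_0-CVp^{-c}$.
2. For every $B>0$ there is $c_0>0$ with the following property. Suppose that $L\le d$, and that
$$\text{(a)}\ \ R\le c_0H\ \text{ and }\ V\le p^B,\qquad\text{or}\qquad\text{(b)}\ \ R\le c_0\log H .$$
Then $\mathcal E\ge e^{-CR}$. If the heads are tied, then $\mathcal E\ge\mathcal E_0-Ce^{-cH}$.

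The matrices $W_r$ may have any norm and rank. Part 1 and Theorem 4.6 show that a power of $p$ is the correct scale for $V$ in the tied model.

**Corollary 4.8 (Number of heads).** Let $d\to\infty$ with $d\le p\le e^{cd}$.

1. Fix $B\ge B_0$ and $0<\varepsilon<\mathcal E_0$. The least number of tied heads achieving $\mathcal E\le\varepsilon$ with $V\le p^B$ is $\Theta(1+(\log p)^2/d)$.
2. Let $s=2$ and fix $R\ge2$. The infimum of $\mathcal E$ over all $R$-head models tends to zero if $\log p/\sqrt d\to0$. It stays bounded away from zero if $\log p/\sqrt d\to\infty$.

Both parts follow from Theorems 4.6 and 4.7, using (a) for the first and (b) for the second.

*Remark 4.1 (Interpretation of $H$).* To suppress $p$ inactive rows, the head $tI_d$ needs $t$ of order $L/d$. Its scores then have variance of order $t^2d\asymp H$. The corollary says that removing this fluctuation from the attention weights costs a number of tied heads proportional to that variance.

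*Remark 4.2 (What is not proved).* The results concern population risk and do not address training. Without a bound on $V$, our lower bound on the number of tied heads is only of order $\log H$. For fixed $R$ and $H\to\infty$, the optimal untied risk lies between $e^{-CR}$ and $C/R$, and we do not determine its order in $R$.

# Supplementary material

Section S1 treats masked heads, and Section S2 proves the localization lower bounds. Section S3 constructs the tied predictor. Section S4 proves the risk lower bounds.

## S1 Proofs for the masking constructions

### S1.1 The general localization bound

*Proof of Theorem 4.2.* Choose $e_r\ne0$ successively, orthogonal to all $\mu_k$ and all $\Sigma_ke_{r'}$ with $r'<r$. This imposes at most $sr<d$ linear conditions. The variables $e_r^\top x_k$, for $r\le R$ and $k\le s$, are then independent centered Gaussians. Scale $e_r$ so that $\min_ke_r^\top\Sigma_ke_r=4Ks^2\delta$. The maximum over $k$ is at most $4K^2s^2\delta$.

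Let $A_{kr}$ be the event that $(e_r^\top x_k)^2<\delta$ and $(e_r^\top x_\ell)^2>K\delta$ for every other active $\ell$. With $\zeta$ standard normal,
$$\mathbb P(A_{kr})\ge\mathbb P\Big(|\zeta|<\frac1{2Ks}\Big)\,\mathbb P\Big(|\zeta|>\frac1{2s}\Big)^{s-1}\ge\frac1{4Ks}\Big(1-\frac1{2s}\Big)^{s-1}\ge\frac1{8Ks}.$$
Suppose that $A_{kr}$ and the event in Assumption 4.1 both occur. Then row $k$ is the only row whose score under $W_r$ exceeds $m$. For fixed $k$, the events $A_{kr}$ are independent. A union bound over $k$ completes the proof. ∎

### S1.2 The limit law of masked heads

Let $b\ge1$ solve $\Lambda(b)=\alpha$. For fixed $n$ and $x>1$, Cramér's theorem gives
$$\mathbb P(\chi^2_{d-n}>dx)=e^{-d\Lambda(x)+o(d)}.$$
Consider $p-s$ independent copies of $\chi^2_{d-n}/d$. It follows that their maximum tends to $b$ in probability. For each $\delta>0$, the number exceeding $b-\delta$ tends to infinity in probability. (For $b=1$, use also the law of large numbers.)

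Assume now that $b<a_s$, and fix $\lambda_1,\dots,\lambda_R>0$. Take an $s$-dimensional subspace $E_0$ containing the $\beta_k$, and orthonormal vectors $e_1,\dots,e_R$ orthogonal to $E_0$. Let $\Pi$ project onto the orthogonal complement of $E_0$ and these vectors. Set
$$W_r=\Pi/d-\lambda_re_re_r^\top. \tag{S1}$$
Let $k_r$ be the class of the row selected by head $r$, where class $s+1$ means inactive.

For independent standard normals $\zeta_k$, put $U_k=a_k(1-\lambda\zeta_k^2)$ for $k\le s$ and $U_{s+1}=b$. Let $\pi_k(\lambda)$ be the probability that $U_k$ is the largest of these.

**Lemma S1.1.** The variables $k_1,\dots,k_R$ converge jointly in law to independent variables with $\mathbb P(k_r=k)=\pi_k(\lambda_r)$. The probability that two heads select the same inactive row tends to zero. Moreover,
$$\lim_{\lambda\to0}\lambda\log\pi_k(\lambda)=-\vartheta_k,\qquad 0=\vartheta_1<\dots<\vartheta_{s+1}. \tag{S2}$$

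*Proof.* Put $u_j=\|\Pi x_j\|^2/d$. Since $u_k\to a_k$, the active scores converge to independent copies of $(U_k)_{k\le s}$, one for each head, with $\lambda=\lambda_r$.

The projections $e_r^\top x_j$ are independent of the $u_j$. Among the unboundedly many inactive rows with $u_j>b-\delta$, one therefore has $\lambda_r(e_r^\top x_j)^2<\delta$ with probability tending to one. So the best inactive score tends to $b$, which gives the first claim.

Let $j_r$ be the best inactive row for head $r$. Both its score and $\max_{j>s}u_j$ tend to $b$, so $e_r^\top x_{j_r}\to0$ in probability. For $r'\ne r$, the variable $e_r^\top x_{j_{r'}}$ is exactly standard normal, because head $r'$ ignores the direction $e_r$. Hence $\mathbb P(j_r=j_{r'})\to0$.

For (S2), write $a'_k=a_k$ for $k\le s$ and $a'_{s+1}=b$. If $U_k$ is largest, then $U_\ell\le a'_k$ for all $\ell<k$. Conversely, for small $\lambda$, the variable $U_k$ is largest whenever $U_\ell<a'_k(1-\lambda)$ for all $\ell<k$ and, if $k\le s$, also $|\zeta_k|\le1$. Gaussian tail asymptotics give the limit with
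$$\vartheta_k=\frac12\sum_{\ell<k}\Big(1-\frac{a'_k}{a_\ell}\Big),$$
which is strictly increasing in $k$. ∎

### S1.3 Localization and prediction

*Proof of Theorem 4.3.* Suppose that $b<a_s$. The first bound follows from Lemma S1.1 with all $\lambda_r$ equal to one small constant $\lambda$, for which every $\pi_k(\lambda)$ is positive. For any common $\lambda$, the lemma also gives
$$\limsup\mathbb P(\widehat{\mathcal S}\ne\mathcal S)\le\sum_{k\le s}e^{-R\pi_k(\lambda)}+R\pi_{s+1}(\lambda).$$
Take $\lambda=(\vartheta_s+\vartheta_{s+1})/(2\log R)$. For large $R$, (S2) gives $R\pi_k\ge R^{c}$ for $k\le s$, and $R\pi_{s+1}\le R^{-c}$. Enlarging $C$ covers small $R$.

Suppose that $b>a_s$, and reveal the positions of $x_1,\dots,x_{s-1}$. The posterior probability that a remaining row $x$ is $x_s$ is proportional to $\exp\{(1-1/a_s)\|x\|^2/2\}$. The optimal procedure thus returns the $R$ longest remaining rows. But the number of inactive rows longer than $x_s$ tends to infinity. ∎

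*Proof of Theorem 4.5.* Assigning zero values to unused heads, we may assume that $R=sn$. By (S2), the functions $\pi_1,\dots,\pi_s$ are linearly independent. Choose $\lambda^{(1)},\dots,\lambda^{(s)}$ so that the matrix $(\pi_k(\lambda^{(i)}))_{k,i}$ is invertible. Let $w_i\in E_0$ solve
$$\sum_i\pi_k(\lambda^{(i)})w_i=\beta_k,\qquad k\le s.$$
For each $i$, use $n$ heads (S1) with parameter $\lambda^{(i)}$ and value $w_i/n$. Then $V\le C$.

Multiply all $W_r$ by a scalar tending to infinity. By dominated convergence at fixed $(p,d)$, it suffices to analyze heads that return their selected rows $\hat j_r$. The projections of the rows on $E_0$ are independent of these selections. With $\beta_j=0$ for $j>s$, this gives
$$\mathcal E=\sum_ja_j\,\mathbb E\Big\|\sum_rv_r\mathbf 1\{\hat j_r=j\}-\beta_j\Big\|^2 .$$
In the limit, each active term is the variance of a sum of independent vectors. The cross terms from inactive rows vanish by Lemma S1.1. Therefore
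$$\limsup\mathcal E\le a_1\sum_r\|v_r\|^2\sum_{k=1}^{s+1}\pi_k(\lambda_r)\le C/R.\qquad∎$$

## S2 Proofs of the localization lower bounds

Fix $k\in\{2,\dots,s\}$, and put
$$g_j=\frac{x_j}{\sqrt{a_j}},\qquad \bar a=\frac{a_1+a_2}2,\qquad \delta=\frac14\min\{1,\sqrt{L/d}\}.$$
Fix $a^*\in(\bar a,a_1)$ and let $c_1=(a^*-\bar a)/(3(a^*-1))$. For a head with score $Q(x)=x^\top Wx$, write $Z=\sum_{j\ne k,p}e^{Q(x_j)}$. Call the head *quiet* if it does not select row $k$ and
$$e^{\lambda Q(g)}\le p^{-c_1}Z\qquad\text{for all }g\in\{g_k,g_p\},\ \lambda\in[1-\delta,\bar a]. \tag{S3}$$

**Lemma S2.1.** A tied head is quiet with probability at least $1-Cp^{-c}$. Any $R$ heads are simultaneously quiet with probability at least $C^{-R}-CRp^{-c}$.

Theorem 4.4 follows at once, with a union bound in the tied case.

*Proof.* We may take $p$ large. A head with $Q=0$ is then always quiet. For $Q\ne0$, choose $m$ with $\mathbb P(Q(g_1)>m)=p^{-1/2}$. Except with probability $Cp^{-1/5}$, both of the following hold:

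- (A) at least $p^{1/3}$ rows with $s<j<p$ have $Q(x_j)>m$;
- (B) $\lambda Q(g)\le m$ for $\lambda\in\{1-\delta,1\}$ and $g\in\{g_k,g_p\}$.

Indeed, (A) follows from Chebyshev's inequality. For (B), the likelihood ratio of $\mathcal N(0,(1-\delta)I_d)$ to $\mathcal N(0,I_d)$ has second moment $(1-\delta^2)^{-d/2}\le p^{1/16}$. Cauchy–Schwarz then bounds each failure probability by $p^{-7/32}$.

We claim that a head is quiet if (A) and (B) hold together with
$$a^*Q(g)\le\max\{m,\ a_1Q(g_1)\}\qquad\text{for }g\in\{g_k,g_p\}. \tag{S4}$$
By (A), $\log Z\ge\max\{m+L/3,\ a_1Q(g_1)\}$. The affine function $\lambda\mapsto\lambda Q(g)-\log Z$ is thus at most $-L/3$ at $1-\delta$ and at $1$, and at most $0$ at $a^*$. Interpolation gives (S3). Interpolating between (B) and (S4) also gives $Q(x_k)\le\max\{m,Q(x_1)\}$, so row $k$ is not selected. This proves the claim.

*Tied heads.* Ehrhard's (1983) inequality states that, for the standard Gaussian measure $\gamma_d$, convex sets $A,A'$ and $\theta\in[0,1]$,
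$$\Phi^{-1}\big(\gamma_d(\theta A+(1-\theta)A')\big)\ge\theta\,\Phi^{-1}(\gamma_d(A))+(1-\theta)\,\Phi^{-1}(\gamma_d(A')).$$
Here $\Phi$ is the standard normal distribution function. Since $Q$ is convex, the map $t\mapsto\Phi^{-1}(\gamma_d\{Q\le t\})$ is concave. It is an increasing bijection from $(0,\infty)$ to $\mathbb R$, so its inverse $\phi$ is positive, increasing and convex. We can write $Q(g_j)=\phi(\zeta_j)$ with $\zeta_j$ standard normal, and $m=\phi(z_0)$ with $z_0\sim\sqrt L$.

Choose $\epsilon\in(0,1)$ so small that $\mu=2\epsilon/(1+\epsilon)$ satisfies $1/a_1+\mu\le1/a^*$. Except with probability $Cp^{-c}$, we have $\zeta_k,\zeta_p\le\epsilon z_0$ and $\zeta_1\ge-\epsilon z_0$. For $g\in\{g_k,g_p\}$, convexity then gives
$$Q(g)\le\phi(\epsilon z_0)\le(1-\mu)\phi(-\epsilon z_0)+\mu\phi(z_0)\le Q(g_1)+\mu m .$$
This implies (S4).

*Arbitrary heads.* If $m\le0$, then (B) already implies (S4). If $m>0$, partition $\mathbb R$ into $(-\infty,m/a^*]$, $(m,\infty)$, and intervals covering $(m/a^*,m]$ whose endpoint ratios are at most $a_1/a^*$. A constant number $K_0$ of cells suffices. Under (B), condition (S4) holds whenever $Q(g_1),Q(g_k),Q(g_p)$ lie in one cell.

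Together, the $R$ heads partition $\mathbb R^d$ into at most $K_0^R$ cells. The vectors $g_1,g_k,g_p$ are i.i.d., so by Jensen's inequality they share a cell with probability at least $K_0^{-2R}$. Subtracting the failure probabilities of (A) and (B) for all heads finishes the proof. ∎

## S3 Proof for the tied construction

Fix a unit vector $\beta$, and write
$$\nu_j=\beta^\top x_j,\qquad \nu_*=\max_j|\nu_j|,\qquad F(W)=\sum_j\kappa_j(W)\nu_j .$$

### S3.1 A determinantal identity

Let $\partial_{\mu\mu'}$ be the derivative in $W$ along $(\mathbf e_\mu\mathbf e_{\mu'}^\top+\mathbf e_{\mu'}\mathbf e_\mu^\top)/2$, where $\mathbf e_\mu$ are the coordinate vectors. For a set $S$ of rows, put $\kappa_S=\prod_{j\in S}\kappa_j$. Let $X_{S,\mathcal I}$ be the submatrix with rows $S$ and columns $\mathcal I$.

**Lemma S3.1.** For every set $\mathcal I$ of $m$ coordinates,
$$\det(\partial_{\mu\mu'})_{\mu,\mu'\in\mathcal I}\,F=(-1)^{m-1}(m-1)!\sum_{|S|=m}\det(X_{S,\mathcal I})^2\,\kappa_S\sum_{j\in S}(\nu_j-F).$$

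*Proof.* Regard $F$ as a function of the scores $\psi_j=x_j^\top Wx_j$, with partial derivatives $\partial_j$. Then $\partial_{\mu\mu'}=\sum_jx_{j\mu}x_{j\mu'}\partial_j$. The $\partial_j$ commute, so the Cauchy–Binet formula gives
$$\det(\partial_{\mu\mu'})=\sum_{|S|=m}\det(X_{S,\mathcal I})^2\prod_{j\in S}\partial_j .$$
Let $A=\log\sum_je^{\psi_j}$, so that $F=\sum_j\nu_j\partial_jA$. Since $\partial_i\kappa_j=\kappa_j(\mathbf 1\{i=j\}-\kappa_i)$, we have
$$\Big(\prod_{j\in S}\partial_j\Big)A=(-1)^{m-1}(m-1)!\,\kappa_S,\qquad \sum_i\nu_i\partial_i\kappa_S=\kappa_S\sum_{j\in S}(\nu_j-F).$$
Combining these identities proves the lemma. ∎

Only products over distinct rows survive. At $W=\tau I_d$ with $\tau$ large enough, the $m$ longest rows therefore dominate.

### S3.2 Proof of Theorem 4.6

Put $q_j=\|x_j\|^2$, $\gamma=\min_{k\le s}(a_k-a_{k+1})$ and $t=2(s+3)L/(\gamma d)$. The event
$$\mathcal G=\{|q_j/d-a_j|\le\gamma/4\text{ for all }j\}$$
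fails with probability at most $2pe^{-c_2d}$, for a constant $c_2>0$. On $\mathcal G$, at $W=\tau I_d$ with $\tau\ge t$,
$$1-\kappa_1\le p^{-s-2},\qquad |F-\nu_1|\le2\nu_*p^{-s-2}. \tag{S5}$$
So one head approximates $\nu_1$. Define $Y_m=\sum_{j\le m}(\nu_j-\nu_1)$, and note that $\nu_k=\nu_1+Y_k-Y_{k-1}$. It suffices to approximate each $Y_m$, $2\le m\le s$, within $\sqrt\varepsilon/(3s)$ in $L^2$, for each $\beta\in\{\beta_1,\dots,\beta_s\}$.

*Step 1: isolating the $m$ longest rows.* Take $n_1$ disjoint sets $\mathcal I_l$ of $m$ coordinates. Define
$$D_S=\frac{\sum_{l\le n_1}\det(X_{S,\mathcal I_l})^2}{n_1\,m!\,a_1\cdots a_m},\qquad \Psi(\tau)=\sum_{|S|=m}D_S\,\kappa_S\sum_{j\in S}(\nu_j-F)\,\Big|_{W=\tau I_d}.$$
The variable $D_{[m]}$ is an average of $n_1$ i.i.d. variables with mean one and bounded moments. Hence $\|D_{[m]}-1\|_4\le Cn_1^{-1/2}$. Also $\|D_S\|_8\le C$ for all $S$, and $\|\nu_*\|_8\le Cp$.

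Let $T=\sum_{j\le m}(q_1-q_j)$, so that $\kappa_{[m]}=\kappa_1^me^{-\tau T}$. On $\mathcal G$, for $\tau\ge t$, every other $S$ has $\kappa_S\le e^{-\tau T}p^{-s-3}$. Together with (S5), this gives
$$|\Psi(\tau)-e^{-\tau T}D_{[m]}Y_m|\le e^{-\tau T}\Xi, \tag{S6}$$
where $\Xi=Cp^{-s-3}\nu_*\big(pD_{[m]}+\sum_SD_S\big)$ satisfies $\|\Xi\|_4\le Cp^{-2}$.

*Step 2: extrapolating in the temperature.* Let $U=T-\mathbb ET$. For $0\le i<n$, put
$$\tau_i=t\Big(1+\frac in\Big),\qquad \ell_i=\prod_{j\ne i}\frac{\tau_j}{\tau_j-\tau_i}.$$
These are the Lagrange weights for evaluation at zero. They satisfy
$$\sum_i|\ell_i|\le\sum_i\frac{(2n)^{n-1}}{i!\,(n-1-i)!}\le(4e)^n.$$
The interpolation remainder for $\tau\mapsto e^{-\tau U}$ gives
$$\Big|1-\sum_i\ell_ie^{-\tau_iU}\Big|\le\frac{(2t|U|)^n}{n!}e^{2t|U|}\le2^{-n}e^{6t|U|}.$$
The variable $U$ is a fixed linear combination of $m$ independent centered $\chi^2_d$ variables. For small $L/d$, it follows that $\mathbb Ee^{24t|U|}\le2e^{CH}$.

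Set $\widehat Y_m=\sum_i\ell_ie^{\tau_i\mathbb ET}\Psi(\tau_i)$. By (S6) and Hölder's inequality,
$$\|\mathbf 1_{\mathcal G}(\widehat Y_m-Y_m)\|_2\le C\big(n_1^{-1/2}+2^{-n}e^{CH}+(4e)^ne^{CH}p^{-2}\big).$$
Take $n_1=\lceil C'/\varepsilon\rceil$ and $n=\lceil C'(H+\log(2/\varepsilon))\rceil$ with $C'$ large. Since $H=(L/d)L$, we have $(4e)^ne^{CH}\le p$ when $L/d$ is small and $d\ge d_0(\varepsilon)$. The error is then at most $\sqrt\varepsilon/(6s)$.

*Step 3: realization by tied heads.* By Lemma S3.1, $\Psi(\tau)$ is a linear combination of $n_1m!$ derivatives of $F$ of order $m$. Its coefficients have total absolute value at most one. Replace each derivative by a forward difference with step $\varrho=p^{-B_1}$, where $B_1\ge2$. Each difference uses $2^m$ heads of the form $\tau_iI_d+E$ with $\|E\|_{\rm op}\le m\varrho\le t$. These heads are tied, and there are at most $Cn_1n$ of them in all.

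A derivative of $F$ of order $m+1$ in these directions is a joint cumulant under the distribution $\kappa(W)$. Its arguments are $\nu_j$ and $m+1$ variables bounded by $\max_jq_j$, which is at most $Cp$ on $\mathcal G$. So on $\mathcal G$ each difference has error at most $C\varrho\nu_*p^{m+1}$. Since $\sum_i|\ell_i|e^{\tau_i\mathbb ET}\le p^{C}$, a large constant $B_1$ makes the total $L^2$ error of this replacement on $\mathcal G$ at most $1/p$.

The resulting model has $V\le p^{B_0}$ for a constant $B_0$. The event $\mathcal G^c$ contributes at most
$$Cp^{B_0+1}(2pe^{-c_2d})^{1/4}$$
to the $L^2$ error. This is at most $1/p$ when $L/d$ is small enough, which proves the first assertion.

*Two heads.* Let $s=m=2$ and $\beta=\beta_2$. We have $F-\nu_1=\sum_{j\ge2}\kappa_j(\nu_j-\nu_1)$. At $W=tI_d$ and on $\mathcal G$, we have $\kappa_2=\kappa_1e^{-tT}$ and $\kappa_j\le e^{-tT}p^{-5}$ for $j\ge3$. Hence
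$$\big|e^{t\mathbb ET}(F(tI_d)-\nu_1)-e^{-tU}(\nu_2-\nu_1)\big|\le Ce^{-tU}\nu_*p^{-4}.$$
For $H\le1$, we also have $\|e^{-tU}-1\|_4\le\|tU\|_8\|e^{t|U|}\|_8\le C\sqrt H$.

Use the head $tI_d$ with value $e^{t\mathbb ET}\beta_2$, and the head $t'I_d$ with value $\beta_1+(1-e^{t\mathbb ET})\beta_2$. As $t'\to\infty$, the second head returns $x_1$ on $\mathcal G$. Treating $\mathcal G^c$ as above gives $\mathcal E\le C(H+p^{-2})\le CH$ for large $t'$. ∎

## S4 Proof of the risk lower bounds

### S4.1 An orthogonal decomposition

Write $\omega_j=\sum_r\kappa_j(W_r)v_r^\top x_j$, and put $\beta_j=0$ for $j>s$. The variable $\omega_j-\beta_j^\top x_j$ is odd in $x_j$ and even in every other row. These variables are therefore orthogonal, and
$$\mathcal E=\sum_{k\le s}\mathbb E(\omega_k-\beta_k^\top x_k)^2+(p-s)\,\mathbb E\omega_p^2 . \tag{S7}$$

*Proof of Theorem 4.7, part 1.* For a tied head and $2\le k\le s$, Lemma S2.1 gives $\|\kappa_k(W_r)\|_2\le Cp^{-c}$. Hence $|\mathbb E(\omega_k\beta_k^\top x_k)|\le CVp^{-c}$. The $k$-th term of (S7) is then at least $a_k-CVp^{-c}$. ∎

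By (S7), bounded risk forces $\omega_p$ to be of order at most $p^{-1/2}$. We transfer this smallness to $\omega_k$ by shrinking row $k$ and stretching row $p$ until their roles are exchanged.

### S4.2 A power-sum inequality with two windows

**Lemma S4.1.** There is an absolute constant $C_0\ge1$ with the following property. Let $P_i=\sum_{\nu=1}^Nb_\nu z_\nu^i$ for $i\in\mathbb Z$, with real $b_\nu$ and $z_\nu>0$. For all integers $M,J\ge1$,
$$|P_0|\le C_0^N\Big(2^{-M}\sum_{|i|<M+N}|P_i|+3^{J+N}\sum_{J\le i<J+N}|P_i|\Big).$$

*Proof.* The integral $\int_2^3\log\frac{\rho+z}{|\rho-z|}\,d\rho$ is bounded uniformly in $z>0$, and its integrand is nonnegative. Sum it over the $2N$ numbers $z_\nu^{\pm1}$. This shows that some $\rho\in[2,3]$ satisfies
$$\prod_\nu\frac{r+z_\nu}{|r-z_\nu|}\le C_0^N\qquad\text{for both }r=\rho\text{ and }r=1/\rho .$$
Let $\Delta(\zeta)=\prod_\nu(\zeta-z_\nu)=\sum_l\Delta_l\zeta^l$. Since $\Delta(z_\nu)=0$,
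$$\frac1{\zeta-z_\nu}=\sum_{i=0}^{N-1}z_\nu^i\,\frac{\sum_{l>i}\Delta_l\zeta^{l-1-i}}{\Delta(\zeta)} .$$
On either circle $|\zeta|=r$, the coefficient of $z_\nu^i$ has modulus at most $C_0^Nr^{-i-1}$. For $n\in\mathbb Z$, define
$$\Gamma_n(r)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=r}\sum_\nu\frac{b_\nu(z_\nu/\zeta)^n}{\zeta-z_\nu}\,d\zeta .$$
The expansion above gives $|\Gamma_n(r)|\le C_0^N\sum_{i=n}^{n+N-1}r^{-i}|P_i|$. By the residue theorem,
$$\sum_{z_\nu>\rho}b_\nu=-\Gamma_M(\rho),\qquad \sum_{z_\nu<1/\rho}b_\nu=\Gamma_{1-M-N}(1/\rho),\qquad \sum_{1/\rho<z_\nu<\rho}b_\nu=\Gamma_J(\rho)-\Gamma_J(1/\rho).$$
These three sums add up to $P_0$. Bounding each integral proves the lemma. ∎

### S4.3 Completion of the proof

We prove part 2 of Theorem 4.7. We may assume that $\mathcal E\le\mathcal E_0$. Fix $k\in\{2,\dots,s\}$ and write $a=a_k$. By (S7),
$$\mathbb E|\omega_k|\le C,\qquad \mathbb E|\omega_p|\le Cp^{-1/2}. \tag{S8}$$
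No constant below depends on $c_0$. Since $R\ge1$ and $H\le L\le d$, decreasing $c_0$ makes $H$, $L$ and $d$ as large as needed. In particular, $\sqrt d\le L$.

*Step 1: parameters.* Fix an integer $A$ with $2^A\ge e^3C_0$. For a small constant $\theta>0$, put
$$N=\lfloor\theta H\rfloor,\qquad M=AN,\qquad J=\lfloor L/10\rfloor,\qquad h=\frac{a-1}J,\qquad w=(M+N)h .$$
Then $w\le C\theta L/d$ and $c\theta^2H\le dw^2\le C\theta N$, with constants independent of $\theta$. Take $\delta$ and $\bar a$ from Section S2. Fix $\theta$ so small that
$$N\le J,\qquad 4dw^2\le N,\qquad 3w\le\delta,\qquad \frac{a+2w}{1-w}\le\bar a,\qquad (e^3C_0)^N\le p^{1/4}. \tag{S9}$$

*Step 2: exchanging two rows.* Let $u=\|x_k\|^2/d$ and $u'=\|x_p\|^2/d$. The event
$$\mathcal W=\{|u-a|\le w,\ |u'-1|\le w\}$$
fails with probability at most $4e^{-cH}$. Call an integer $i$ *near* if $|i|<M+N$, and *far* if $J\le i<J+N$. For such $i$, define $X^{(i)}$ on $\mathcal W$ by rescaling rows $k$ and $p$ so that $(u,u')$ becomes $(u-ih,\ u'+ih)$. In each coordinate, this pair is within $2w$ of $(a,1)$ for near $i$, and within $2w$ of $(1,a)$ for far $i$.

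The density of $\sigma\chi^2_d/d$ is $K_du^{-1}e^{-d\Lambda(u/\sigma)}$, where $K_d$ does not depend on $\sigma$. For $\sigma\in\{1,a\}$ and $|u-\sigma|\le2w$, it lies between $cK_de^{-2dw^2}$ and $CK_d$. Directions are independent of lengths, so translating $(u,u')$ costs a density factor of at most $Ce^{4dw^2}\le Ce^N$.

For near $i$, we compare with the original law of the rows. For far $i$, we compare with the law in which rows $k$ and $p$ are exchanged. Under that law, $\omega_k$ is distributed as $\omega_p$ was originally. Thus (S8) gives
$$\mathbb E\big[\mathbf 1_{\mathcal W}\,|\omega_k(X^{(i)})|\big]\le\begin{cases}Ce^N,& i\text{ near},\\ Ce^Np^{-1/2},& i\text{ far}.\end{cases} \tag{S10}$$

*Step 3: reduction to a power sum.* Let $Q_r$ and $Z_r$ be as in Section S2 for head $r$. Define
$$G_r(i)=\frac{e^{(1-ih/u)Q_r(x_k)}}{Z_r},\qquad G'_r(i)=\frac{e^{(1+ih/u')Q_r(x_p)}}{Z_r}.$$
Both are geometric sequences in $i$ with positive ratios. Moreover,
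$$f_i:=\frac{\omega_k(X^{(i)})}{\sqrt{u-ih}}=\sum_r\frac{v_r^\top x_k}{\sqrt u}\cdot\frac{G_r(i)}{1+G_r(i)+G'_r(i)} .$$

Let $\mathcal U$ be the event that all heads are quiet. On $\mathcal W$, for near and far $i$, both $a(u-ih)/u$ and $(u'+ih)/u'$ lie in
$$\Big[\frac{1-2w}{1+w},\ \frac{a+2w}{1-w}\Big]\subseteq[1-\delta,\bar a].$$
So (S3) gives $G_r(i),G'_r(i)\le p^{-c_1}$ on $\mathcal U\cap\mathcal W$. We claim that on this event there is a power sum $P_i$ with at most $N$ terms such that
$$|f_0|\le|P_0|+1/p,\qquad |P_i|\le2|f_i|+1/p\quad\text{for near and far }i. \tag{S11}$$

In case (a), fix an integer $K\ge(B+2)/c_1$. Replace each fraction $G_r/(1+G_r+G'_r)$ by $G_r\sum_{l<K}(-G_r-G'_r)^l$. This produces a power sum with at most $K^2R\le N$ terms. Since $|v_r^\top x_k|/\sqrt u\le\sqrt d\,\|v_r\|$, the error is at most $Lp^B(2p^{-c_1})^K\le1/p$.

In case (b), take $P_i=f_i\prod_r(1+G_r(i)+G'_r(i))$. Each of its monomials contains exactly one of $1,G_r,G'_r$ for each $r$. It is therefore a power sum with at most $3^R\le N$ terms. The product lies in $[1,2]$ for near and far $i$. This proves (S11) in both cases.

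*Step 4: conclusion.* Apply Lemma S4.1 to $P_i$ and take expectations. Using (S10), (S11) and $3^{J+N}\le9^J\le p^{1/4}$, we obtain
$$\mathbb E\big[\mathbf 1_{\mathcal U\cap\mathcal W}|\omega_k|\big]\le\frac Cp+CNe^NC_0^N\big(2^{-M}+p^{-1/4}\big)\le Ce^{-N}.$$
The last inequality follows from (S9) and the choice of $A$. By Markov's inequality, the event $\mathcal A=\{|\omega_k|\le e^{-N/2}\}$ satisfies
$$\mathbb P(\mathcal A)\ge\mathbb P(\mathcal U)-Ce^{-cH}.$$
Since $R\le H\le L$, the error term $CRp^{-c}$ in Lemma S2.1 is also at most $Ce^{-cH}$.

For tied heads, it follows that $\mathbb P(\mathcal A^c)\le Ce^{-cH}$. Therefore
$$\mathbb E(\omega_k-\beta_k^\top x_k)^2\ge\mathbb E\big[\mathbf 1_{\mathcal A}(\beta_k^\top x_k)^2\big]-2e^{-N/2}\,\mathbb E|\beta_k^\top x_k|\ge a_k-Ce^{-cH}.$$
Summing over $k=2,\dots,s$ in (S7) gives $\mathcal E\ge\mathcal E_0-Ce^{-cH}$.

For arbitrary heads, put $\pi=\frac12C^{-R}$, with $C$ from Lemma S2.1. In both cases $R\le c_0H$, so for small $c_0$ we have $\mathbb P(\mathcal A)\ge\pi$ and $e^{-N/2}\le\pi/4$. Also $\mathbb P(|\beta_k^\top x_k|\le\pi/2)\le\pi/2$. Hence $|\omega_k-\beta_k^\top x_k|\ge\pi/4$ with probability at least $\pi/2$. By (S7), $\mathcal E\ge\pi^3/32\ge e^{-CR}$. ∎
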